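\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\def\bft{\mathbf{t}}
\def\bfz{\mathbf{z}}
\def\bfzeta{{\boldsymbol \zeta}}
\def\per{{\rm per}}
\def\re{{\rm Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\begin{trivlist}\item[]{\emph{Proof.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}

\title{Lower bounds on the determinant \\ of a multivariate Gaussian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Floater's lower bound on the determinant of a univariate Gaussian matrix
depends on the $n$ points only through their distances, and so it makes
sense in $\RR^d$. We show that it holds in the plane up to a factor $n!$,
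but fails in $\RR^3$, already for five points. For each fixed $d\ge2$ the
best correction factor is $\kappa_d^{n(n-1)/2}e^{o(n^2)}$ as $n\to\infty$,
and we find $\kappa_d$ in closed form. We also give explicit lower bounds
that do not depend on $d$.
\end{abstract}

\smallskip

\noindent {\em Math Subject Classification: }
15A15, 15A45, 31C10, 65D12.

\section{Introduction}

For $n\ge2$ distinct points $t_1,\ldots,t_n\in\RR^d$ and a shape
parameter $\lambda>0$, let
$$ B := [e^{-\lambda|t_i-t_j|^2/2}]_{i,j=1,\ldots,n} $$
be the matrix of interpolation by Gaussian radial basis functions.
It is positive definite with unit diagonal, and so
\begin{equation}\label{eq:had}
0<\det(B)\le1.
\end{equation}
With $\bft:=(t_1,\ldots,t_n)$ and $\overline t$ the mean of the points, put
$$ V(\bft):=\prod_{i<j}|t_i-t_j|,\qquad
S:=\sum_{i=1}^n|t_i-\overline t|^2=\frac1n\sum_{i<j}|t_i-t_j|^2, $$
and let $N:=\binom n2$ and $c_n:=1!\,2!\cdots n!$.
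For $d=1$, Floater~\cite[Corollary~1]{Floater} deduced from his
bounds on exponential determinants that
\begin{equation}\label{eq:floater}
\frac{1}{c_{n-1}}\lambda^NV(\bft)^2e^{-\lambda S}\le\det(B)
\le\frac1{c_n}\lambda^NV(\bft)^2\,\per(B),
\end{equation}
and he proposed the maximizer of the left side, $\lambda_*:=N/S$, as a
shape parameter. Neither constant in (\ref{eq:floater}) can be improved,
because the ratio of the two bounds tends to $1$ as $\lambda\to0$.
However, radial basis functions are mostly used in several variables, and
every term of (\ref{eq:floater}) is defined for any $d$.
This paper asks how much of the lower bound survives there.
(The upper bound fails for $d\ge2$ and $n\ge3$ whatever the constant;
see Section~\ref{sec:examples}.)

We first review what is known.
The classical stability estimates in $\RR^d$ bound the least eigenvalue
of $B$ in terms of the smallest of the distances $|t_i-t_j|$; see
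Narcowich and Ward~\cite{NW} and Wendland~\cite[Chapter~12]{Wendland}.
The recent bounds on all the eigenvalues in~\cite[Section~4.1]{TF} are
also in terms of the smallest distance.
For fixed points and $\lambda\to0$, the asymptotics of $\det(B)$ were
studied by Barthelm\'e and Usevich~\cite{BU}.
For points in an interval, Pramanick and Karvonen~\cite{PK} give further
two-sided bounds on $\det(B)$ in their study of lengthscale estimation.
We know of no earlier multivariate form of (\ref{eq:floater}).

Let $C_{n,d}$ be the largest number such that
\begin{equation}\label{eq:C}
\det(B)\ge\frac{C_{n,d}}{c_{n-1}}\lambda^NV(\bft)^2e^{-\lambda S}
\end{equation}
for all distinct $t_1,\ldots,t_n\in\RR^d$ and all $\lambda>0$. Then
$$ 1=C_{n,1}\ge C_{n,2}\ge C_{n,3}\ge\cdots. $$
Projecting the points onto a random line and using (\ref{eq:floater})
gives a lower bound on $C_{n,d}^{1/N}$ that is $1/4$ for $d=2$,
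$e^{-2}$ for $d=3$, and at most $1/d$ in general. The true values are much
larger. With $\psi:=\Gamma'/\Gamma$, define
$$ \kappa_2:=1,\qquad\kappa_3:=\frac6{e^2}, $$
$$ \kappa_d:=\frac12\exp\Big(\psi(d-1)-\psi\Big(\frac{d-1}2\Big)-\frac12\Big),
\qquad d\ge4. $$

\begin{theorem}\label{thm:main}
For each $d\ge2$ there is a constant $K$, depending only on $d$, such that
for all $n\ge2$,
$$ \kappa_d^N\,e^{-Kn^{3/2}\sqrt{\log n}}\le C_{n,d}
\le\kappa_d^N\,e^{Kn\log n}. $$
In particular, $C_{n,d}^{1/N}\to\kappa_d$ as $n\to\infty$.
\end{theorem}

Some values are
$$ \kappa_3\approx0.812,\qquad\kappa_4=2/e\approx0.736,\qquad
\kappa_5=e^{1/3}/2\approx0.698, $$
and $\kappa_d\to e^{-1/2}\approx0.607$ as $d\to\infty$.
So, on the scale of $e^{n^2}$, nothing is lost in passing from the line to
the plane, while in every higher dimension a fixed factor is lost for
each pair of points.
In two and three dimensions we have explicit bounds.

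\begin{theorem}\label{thm:low}
For all $n\ge2$,
$$ C_{n,2}\ge\frac1{n!},\qquad
C_{n,3}\ge\frac1{(n!)^3}\Big(\frac6{e^2}\Big)^N. $$
\end{theorem}

The first of these says that the lower bound in (\ref{eq:floater}) is true
in the plane once $c_{n-1}$ is replaced by $c_n$. We do not know whether
this replacement is needed.
There are also explicit bounds that hold in all dimensions at once.

\begin{theorem}\label{thm:free}
For all $n\ge2$ and $d\ge1$,
$$ \frac{\det(B)}{\lambda^NV(\bft)^2}\ge
\max\Big\{\frac{e^{-\lambda S}}{(n!)^{(n-1)/2}},\
\frac{e^{-2\lambda S}}{c_{n-1}}\Big\}. $$
Moreover, $\inf_dC_{n,d}=e^{-N/2+O(n\log n)}$.
\end{theorem}

The proof of (\ref{eq:floater}) integrates over the gaps between
consecutive points, and this is not available in $\RR^d$.
For Theorem~\ref{thm:low} we instead factor the matrix as a Hadamard product
of complex univariate exponential matrices, and estimate its determinant
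by random principal minors of the factors.
For Theorem~\ref{thm:free} we use test functions in the Fock space.
The hardest part is the lower bound of Theorem~\ref{thm:main} for
$d\ge4$. There we use one test function of all $nd$ variables,
a product of $N$ random linear forms. Its norm is governed by an energy
problem in $\CC^d$, and the key step is to show that a sphere in $\RR^d$
solves this problem.

The upper bound of Theorem~\ref{thm:main} comes from sampling the points from
the equilibrium measure of the logarithmic energy in a quadratic field.
These measures are known, see Chafa\"\i, Saff and Womersley~\cite{CSW} and
Frank and Matzke~\cite{FM}, but we verify the properties that we need.
Their support is a ball for $d\le3$ and a sphere for $d\ge4$, which explains the
form of $\kappa_d$. Section~\ref{sec:shape} returns to the shape parameter
and shows that, for $\lambda\ge\lambda_*$, the factor $\kappa_d^N$ cannot be
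avoided by using some other function of $\lambda$ and $S$.

Throughout, $z\cdot w:=\sum_kz_kw_k$ is bilinear, also for complex vectors,
and $K$ is a positive constant that depends only on $d$ and may change from
line to line. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\log c_{n-1}=N\log n-\tfrac32N+O(n\log n).
\end{equation}
By scaling and translating the points we may assume in (\ref{eq:C}) that
$\lambda=1$ and $\overline t=0$. Then $\det(B)=e^{-S}\det(A)$, where
$$ A:=[e^{t_i\cdot t_j}]_{i,j=1,\ldots,n}, $$
and therefore
\begin{equation}\label{eq:CA}
C_{n,d}=\inf_{\overline t=0}\frac{c_{n-1}\det(A)}{V(\bft)^2}.
\end{equation}

\section{Counterexamples}\label{sec:examples}

On the unit sphere in $\RR^3$, take the two poles and three equally spaced
points on the equator. Then $V(\bft)^2=4\cdot2^6\cdot3^3=6912$, $S=5$,
$N=10$ and $c_4=288$. For $\lambda=2$ the left side of (\ref{eq:floater}) is
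$$ 24576\,e^{-10}>1.11, $$
which exceeds $\det(B)$ by (\ref{eq:had}). Thus $C_{5,3}<1$.
The same idea works for large $n$. Let $F(\lambda):=\lambda^Ne^{-\lambda S}$.

\begin{lemma}\label{lem:example}
For $d\ge2$ and $n\ge2$ there are distinct $t_1,\ldots,t_n\in\RR^d$ with
$$ \frac{1}{c_{n-1}}V(\bft)^2F(\lambda_*)\ge\kappa_d^{-N}e^{-Kn\log n}. $$
\end{lemma}

\begin{proof}
Let $\sigma$ be a compactly supported probability measure on $\RR^d$ with
mean zero, and suppose that
$$ m:=\int|s|^2\,d\sigma(s),\qquad
\cE:=\iint\log|s-s'|^2\,d\sigma(s)\,d\sigma(s') $$
satisfy
\begin{equation}\label{eq:kappa}
\log\kappa_d=\log(2m)-\cE-\tfrac12 .
\end{equation}
Draw the $t_i$ independently from $\sigma$. They are almost surely distinct
since $\cE$ is finite, and $\EE S=(n-1)m$. So for $\lambda=n/(2m)$,
$$ \EE\log\big(V(\bft)^2F(\lambda)\big)
=N\big(\cE+\log n-\log(2m)-1\big). $$
Since $F(\lambda_*)\ge F(\lambda)$, the lemma follows from
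(\ref{eq:stirling}) and (\ref{eq:kappa}). It remains to choose $\sigma$.

For $d=2$ take the uniform measure on the unit disc. Then $m=1/2$, and
$\int\log|x-s|^2d\sigma(s)=|x|^2-1$ for $|x|\le1$, so that $\cE=-1/2$.

For $d=3$ take the orthogonal projection onto $\RR^3$ of the uniform measure
on the unit sphere of $\RR^4$, for which $m=3/4$. If $\Pi$ is the orthogonal
projection of $\RR^3$ onto a uniformly random plane, then
\begin{equation}\label{eq:plane}
\EE\log|\Pi x|^2=\log|x|^2+\int_0^1\log(1-u^2)\,du=\log|x|^2+\log4-2.
\end{equation}
Each $\Pi$ maps $\sigma$ to the uniform measure on a unit disc, and hence
$\cE+\log4-2=-1/2$.

For $d\ge4$ take the uniform measure on the unit sphere. Then $m=1$, and
$|s-s'|^2/4$ has the beta distribution with both parameters $(d-1)/2$, so that
$$ \cE=\log4+\psi\big((d-1)/2\big)-\psi(d-1). $$
In all three cases (\ref{eq:kappa}) holds.
\end{proof}

Using these points and $\lambda=\lambda_*$ in (\ref{eq:C}), and recalling
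(\ref{eq:had}), proves the upper bound of Theorem~\ref{thm:main}.

The upper bound in (\ref{eq:floater}) fails for a reason that is familiar
from the flat limit~\cite{BU}. Suppose that the points are not collinear.
The restrictions to them of the polynomials of degree at most $k$ form a space
whose dimension is at least $3$ for $k=1$ and increases strictly with $k$
until it reaches~$n$. So some $n$ monomials, with degrees adding up to at
most $N-n+2$, are independent on the points. Keeping only these in the positive
semidefinite expansion
$[e^{\lambda t_i\cdot t_j}]
=\sum_\alpha\lambda^{|\alpha|}[t_i^\alpha t_j^\alpha]/\alpha!$
shows that $\det(B)/\lambda^N\to\infty$ as $\lambda\to0$, whereas
$\per(B)\le n!$.

\section{Hadamard products}

For a Hermitian positive definite $n\times n$ matrix $H$ and an index set $J$,
let $H[J]$ be the principal submatrix, with $\det(H[\emptyset]):=1$.
For $k\notin J$ put
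$$ \delta_H(k,J):=\frac{\det(H[J\cup\{k\}])}{\det(H[J])}. $$
If $H$ is the Gram matrix of vectors $h_1,\ldots,h_n$, this is the squared
distance from $h_k$ to the span of the $h_j$, $j\in J$.

The next lemma bounds the determinant of a Hadamard product. Its first step is
the argument behind the inequality for Kruskal ranks in~\cite{SB}.
Related bounds on eigenvalues are given by Horn, Luo, Xu and Yang~\cite{HLXY}
and by Luo and Yang~\cite{LY}, and Yamada~\cite{Yamada} derives inequalities
of Oppenheim type from minimum norm problems.

\begin{lemma}\label{lem:split}
Let $H_1,\ldots,H_q$ be Hermitian positive definite $n\times n$ matrices.
Put each of the indices $1,\ldots,n$, independently and uniformly at random,
into one of $q$ sets $I_1,\ldots,I_q$. Then
$$ \log\det(H_1\circ\cdots\circ H_q)\ge q\sum_{a=1}^q\EE\log\det(H_a[I_a]). $$
\end{lemma}

\begin{proof}
Let $H_a$ be the Gram matrix of $h_{a,1},\ldots,h_{a,n}$. Then
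$H:=H_1\circ\cdots\circ H_q$ is the Gram matrix of the vectors
$h_j:=h_{1,j}\otimes\cdots\otimes h_{q,j}$.
Fix $k$ and a partition $J_1,\ldots,J_q$ of $\{1,\ldots,k-1\}$.
For each $a$ there is a unit vector $w_a$, orthogonal to $h_{a,j}$ for
$j\in J_a$, with $|\langle h_{a,k},w_a\rangle|^2=\delta_{H_a}(k,J_a)$.
The unit vector $w_1\otimes\cdots\otimes w_q$ is orthogonal to
$h_1,\ldots,h_{k-1}$, and so
\begin{equation}\label{eq:pivot}
\delta_H(k,\{1,\ldots,k-1\})\ge\prod_{a=1}^q\delta_{H_a}(k,J_a).
\end{equation}
We apply this to the sets $I_{a,k}:=I_a\cap\{1,\ldots,k-1\}$, take expected
logarithms, and sum over $k$:
$$ \log\det(H)\ge\sum_{a=1}^q\sum_{k=1}^n\EE\log\delta_{H_a}(k,I_{a,k}). $$
On the other hand,
$$ \log\det(H_a[I_a])=\sum_{k\in I_a}\log\delta_{H_a}(k,I_{a,k}), $$
and the event $k\in I_a$ has probability $1/q$ and is independent of $I_{a,k}$.
Taking expectations gives the result.
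\end{proof}

\begin{lemma}\label{lem:product}
For $a=1,\ldots,q$, let $\bfzeta_a=(\zeta_{a,1},\ldots,\zeta_{a,n})$ consist of
distinct complex numbers, and let
$H_a:=[\exp(\zeta_{a,i}\overline{\zeta_{a,j}})]_{i,j=1,\ldots,n}$. Then
$$ \det(H_1\circ\cdots\circ H_q)\ge
\frac{q^N}{c_{n-1}(n!)^{q-1}}\prod_{a=1}^qV(\bfzeta_a)^{2/q}. $$
\end{lemma}

\begin{proof}
Each term of the exponential series contributes a positive semidefinite matrix
to $H_a[I]$. Keeping the first $|I|$ terms and using the Vandermonde
determinant shows that $H_a[I]$ is positive definite and that
\begin{equation}\label{eq:trunc}
\det(H_a[I])\ge\prod_{i,j\in I,\ i<j}|\zeta_{a,i}-\zeta_{a,j}|^2
\Big/\prod_{r=0}^{|I|-1}r!.
\end{equation}
For $I=I_a$ the denominator is $\prod_{k\in I_a}m_{a,k}!$, where
$m_{a,k}:=|I_{a,k}|$. A given pair of indices lies in $I_a$ with probability
$1/q^2$, and so Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:prod1}
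\log\det(H_1\circ\cdots\circ H_q)\ge\frac1q\sum_{a=1}^q\log V(\bfzeta_a)^2
-\sum_{k=1}^n\EE\log\prod_{a=1}^qm_{a,k}!.
\end{equation}
The vector $(m_{1,k},\ldots,m_{q,k})$ is multinomial: each of its values
$(m_1,\ldots,m_q)$ has probability $(k-1)!\,q^{-(k-1)}/\prod_am_a!$.
It takes at most $k^{q-1}$ values, so its entropy is at most $(q-1)\log k$.
This means that
$$ \EE\log\prod_{a=1}^qm_{a,k}!\le\log(k-1)!-(k-1)\log q+(q-1)\log k. $$
Summing over $k$ and substituting into (\ref{eq:prod1}) proves the lemma.
\end{proof}

\section{The bounds of Theorem~\ref{thm:low}}

Suppose that $v_1,\ldots,v_q\in\CC^d$ are such that $\sum_av_av_a^*$ is the
identity matrix, and let $\zeta_{a,i}:=t_i\cdot v_a$. Then
$\sum_a\zeta_{a,i}\overline{\zeta_{a,j}}=t_i\cdot t_j$, and
the Hadamard product in Lemma~\ref{lem:product} is $A$.

For $d=2$ we use the two vectors $(1,\pm\ii)/\sqrt2$. Then
$V(\bfzeta_a)^2=2^{-N}V(\bft)^2$ for $a=1,2$, and Lemma~\ref{lem:product} gives
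$$ \det(A)\ge\frac{V(\bft)^2}{c_{n-1}\,n!}. $$

For $d=3$ we use the four vectors $\frac12Q(1,\pm\omega,\pm\omega^2)^T$,
where $\omega:=e^{2\pi\ii/3}$ and $Q$ is a uniformly random real orthogonal matrix.
Each of them satisfies $v_a\cdot v_a=0$ and $|v_a|^2=3/4$, so its real and
imaginary parts are orthogonal and have squared length $3/8$. Thus
$|x\cdot v_a|^2=\frac38|\Pi_ax|^2$ for $x\in\RR^3$, where $\Pi_a$ projects
onto a uniformly random plane. The entries of $\bfzeta_a$ are almost surely
distinct, and by (\ref{eq:plane}),
$$ \EE\log V(\bfzeta_a)^2=\log V(\bft)^2+N\log\frac3{2e^2}. $$
Taking expected logarithms in Lemma~\ref{lem:product} with $q=4$ gives
$$ \det(A)\ge\Big(\frac6{e^2}\Big)^N\frac{V(\bft)^2}{c_{n-1}(n!)^3}. $$
By (\ref{eq:CA}), this proves Theorem~\ref{thm:low}, and with it
Theorem~\ref{thm:main} for $d=2,3$.

\section{Test functions}

The Fock space $\cF_M$ consists of the entire functions on $\CC^M$ for which
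$$ \|f\|^2:=\frac1{\pi^M}\int_{\CC^M}|f(z)|^2e^{-|z|^2}\,dz<\infty, $$
where $dz$ is Lebesgue measure.
Its reproducing kernel is $e^{z\cdot\overline w}$; see Bargmann~\cite{Bargmann}.
So for finitely many points $x_j\in\RR^M$ and real coefficients $\alpha_j$,
\begin{equation}\label{eq:cs}
\Big|\sum_j\alpha_jf(x_j)\Big|^2
\le\|f\|^2\sum_{j,j'}\alpha_j\alpha_{j'}e^{x_j\cdot x_{j'}}.
\end{equation}
Since $A$ is positive definite, there is a real lower triangular matrix
$L=[l_{kj}]$ with unit diagonal such that
$$ LAL^T={\rm diag}(p_1,\ldots,p_n),\qquad
p_k=\delta_A(k,\{1,\ldots,k-1\}). $$
This is the factorization that underlies the Newton basis of M\"uller and
Schaback~\cite{MS}. Applying (\ref{eq:cs}) to row $k$ of $L$ gives the usual
power function estimate: if $f\in\cF_d$ vanishes at $t_1,\ldots,t_{k-1}$, then
\begin{equation}\label{eq:power}
|f(t_k)|^2\le p_k\|f\|^2.
\end{equation}
We also need to estimate all the $p_k$ with one function.
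The following lemma can be derived from Schur's theorem that $\det(A)$ is the least
eigenvalue of the Schur power matrix of $A$~\cite{Schur}, but a direct proof is short.

\begin{lemma}\label{lem:test}
If a polynomial $\Psi(z_1,\ldots,z_n)$ on $(\CC^d)^n$ vanishes whenever two of
the $z_i$ are equal, then, with the norm of $\cF_{nd}$,
$$ |\Psi(\bft)|^2\le\det(A)\,\|\Psi\|^2. $$
\end{lemma}

\begin{proof}
We have
$$ \Psi(\bft)=\sum_{j_1,\ldots,j_n}
l_{1j_1}\cdots l_{nj_n}\Psi(t_{j_1},\ldots,t_{j_n}). $$
Indeed, in a non-zero term the $j_k$ are distinct and $j_k\le k$ for all $k$,
which forces $j_k=k$. We apply (\ref{eq:cs}) to this sum, with $M=nd$.
The double sum on the right of (\ref{eq:cs}) factors as
$$ \prod_{k=1}^n\sum_{j,j'}l_{kj}l_{kj'}e^{t_j\cdot t_{j'}}
=p_1\cdots p_n=\det(A). $$
\end{proof}

\section{The bounds of Theorem~\ref{thm:free}}

Let $\lambda=1$, and fix $k\ge2$ and an integer $m\ge k-1$.
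The ratio $\delta_k:=\delta_B(k,\{1,\ldots,k-1\})$ does not change when the
points are translated. So we may estimate it with $t_k=0$, in which case
$\delta_k=p_k$. For $j<k$ let $r_j:=|t_j|$ and $\zeta_j:=z\cdot t_j/r_j$, and
define
$$ f(z):=\prod_{j<k}\Big(1-\frac{\zeta_j}{r_j}\Big)e^{r_j\zeta_j/m}. $$
Then $f(t_k)=1$ and $f(t_j)=0$ for $j<k$.
Under the probability measure that defines $\|f\|$, each $\zeta_j$ is a standard
complex Gaussian variable. For such a variable $\zeta$ and $r>0$,
$$ \EE\big[|1-\zeta/r|^{2m}e^{2r\,\re\,\zeta}\big]
=\frac{e^{r^2}}{\pi r^{2m}}\int_\CC|\zeta-r|^{2m}e^{-|\zeta-r|^2}\,d\zeta
=\frac{m!\,e^{r^2}}{r^{2m}}. $$
Since $f$ has at most $m$ factors, H\"older's inequality gives
$\|f\|^2\le\prod_{j<k}(m!\,e^{r_j^2}r_j^{-2m})^{1/m}$. Hence by (\ref{eq:power}),
$$ \delta_k\ge\prod_{j<k}\frac{|t_j-t_k|^2e^{-|t_j-t_k|^2/m}}{(m!)^{1/m}}. $$
Now $\det(B)=\delta_2\cdots\delta_n$, and the choice $m=n$ gives the first bound
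of the theorem. The choice $m=k-1$ gives
$$ \det(B)\ge\frac{V(\bft)^2}{c_{n-1}}
\exp\Big(-\sum_{k=2}^n\frac1{k-1}\sum_{j<k}|t_j-t_k|^2\Big). $$
The mean of the double sum over all orderings of the points is
$(n-1)nS/N=2S$, and the second bound follows.

The first bound, (\ref{eq:stirling}) and Stirling's formula show that
$C_{n,d}\ge e^{-N/2-O(n\log n)}$ uniformly in $d$. For the vertices of a regular
simplex in $\RR^{n-1}$ with edges of length $\sqrt n$ we have $V(\bft)^2=n^N$ and
$S=N$, and so by (\ref{eq:had}),
$$ C_{n,n-1}\le c_{n-1}(e/n)^N=e^{-N/2+O(n\log n)}. $$
This proves Theorem~\ref{thm:free}.

\section{An energy problem in $\CC^d$}

In this section and the next, $d\ge4$, $\sigma$ is the uniform measure on the unit
sphere of $\RR^d$, and $\cE$ is as in the proof of Lemma~\ref{lem:example}.
Let $a$ and $b$ be the first two columns of a uniformly random real orthogonal
$d\times d$ matrix, and put $v:=a+\ii b$.
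Then $e^{\ii\theta}v$ has the same distribution as $v$ for every real $\theta$.
For $z\in\CC^d$ define
$$ \varphi(z):=\EE\log|z\cdot v|^2-\gamma,\qquad
\gamma:=\EE\log(a_1^2+b_1^2). $$
By rotational invariance, $\varphi(x)=\log|x|^2$ for real $x$.

\begin{lemma}\label{lem:phi}
Let $z=x+\ii y\ne0$ with $x,y\in\RR^d$. If $w$ is uniformly distributed on the
sphere of radius $|y|$ in the hyperplane $y^\perp$ (and $w:=0$ if $y=0$), then
\begin{equation}\label{eq:real}
\varphi(z)=\EE\log|x+w|^2.
\end{equation}
Moreover, $|\varphi(z)-\log|z|^2|\le K$, and for $0<p\le1/8$,
\begin{equation}\label{eq:moment}
\EE|z\cdot v|^{2p}\le\exp\big(p\varphi(z)+p\gamma+Kp^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Take $w$ independent of $v$, and let $\eta$ be a coordinate of a uniformly random
unit vector in $\RR^{d-1}$. Given $a$, the vector $b$ is uniform on the unit sphere
of $a^\perp$. So, given $a$, both $-y\cdot b$ and $w\cdot a$ are distributed as
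$(|y|^2-(y\cdot a)^2)^{1/2}\eta$. Therefore
\begin{equation}\label{eq:law}
\re(z\cdot v)=x\cdot a-y\cdot b
\ \stackrel{\rm law}{=}\ (x+w)\cdot a\ \stackrel{\rm law}{=}\ |x+w|\,a_1.
\end{equation}

We prove the two estimates first. They are unchanged when $z$ is multiplied by a
non-zero complex number, so we may assume that $|z|=1$ and $|y|^2\ge1/2$.
The component of $w$ along a unit vector in $y^\perp$ is distributed as $|y|\eta$,
and $\eta$ has a bounded density because $d\ge4$. Hence by (\ref{eq:law}),
$$ \EE|z\cdot v|^{-1/2}\le\EE|x+w|^{-1/2}\;\EE|a_1|^{-1/2}\le K. $$
Since also $|z\cdot v|^2\le2$, the variable $X:=\log|z\cdot v|^2$ satisfies
$\EE e^{|X|/4}\le K$. This gives $|\varphi(z)|\le K$. With $Y:=X-\EE X$, the
inequality $e^u\le1+u+u^2e^{|u|}$ gives
$$ \EE e^{pY}\le1+p^2\,\EE\big[Y^2e^{|Y|/8}\big]\le e^{Kp^2}, $$
which is (\ref{eq:moment}).

For general $z$, the distribution of $z\cdot v$ is invariant under rotations of
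$\CC$, and so
$$ \EE\log|\re(z\cdot v)|^2=\EE\log|z\cdot v|^2-\log4. $$
By (\ref{eq:law}), the two sides of (\ref{eq:real}) therefore differ by a constant
that does not depend on $z$. The case $y=0$ shows that this constant is zero.
\end{proof}

\begin{lemma}\label{lem:potential}
For all $z\in\CC^d$,
$$ \int\varphi(z-s)\,d\sigma(s)\le\cE+\frac{|z|^2-1}2. $$
\end{lemma}

\begin{proof}
Suppose first that $z=x$ is real. The integral is then a continuous function
$U(r)$ of $r=|x|$, and $U(1)=\cE$. Since $2x\cdot(x-s)=|x-s|^2+r^2-1$, we have
for $r\ne0,1$,
$$ rU'(r)=1+(r^2-1)G(r),\qquad G(r):=\int|x-s|^{-2}\,d\sigma(s). $$
By symmetry, $G(r)$ is also the mean of $x\mapsto|x-s|^{-2}$ over the sphere
$|x|=r$, for a fixed unit vector $s$. This function is superharmonic when $d\ge4$,
and so $G(r)\le1$. The identity
$$ r\big(U'(r)-r\big)=(r^2-1)\big(G(r)-1\big) $$
now shows that $U(r)-r^2/2$ is largest at $r=1$, which is the real case.

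For $z=x+\ii y$, all the vectors $z-s$ have imaginary part $y$. So by
(\ref{eq:real}) and the real case,
$$ \int\varphi(z-s)\,d\sigma(s)=\EE\,U(|x+w|)\le\cE+\frac{\EE|x+w|^2-1}2, $$
and $\EE|x+w|^2=|x|^2+|y|^2=|z|^2$.
\end{proof}

We pass from the potential to the energy of $n$ points by the standard device of
smearing out each point.

\begin{lemma}\label{lem:energy}
If $z_1,\ldots,z_n\in\CC^d$ are distinct and $\sum_i|z_i|^2=n$, then
$$ \sum_{i<j}\varphi(z_i-z_j)\le N\cE+Kn\log n. $$
\end{lemma}

\begin{proof}
Let $\xi$ and $\xi'$ be independent and uniform in the ball of radius $n^{-1/2}$
about the origin of $\CC^d$, and let $\nu$ be the average of the distributions of
$z_1+\xi,\ldots,z_n+\xi$. Write
$$ \Phi(\mu,\mu'):=\iint\varphi(z-z')\,d\mu(z)\,d\mu'(z'). $$
By Lemma~\ref{lem:phi}, $\Phi(\nu,\nu)$ is finite, and $\Phi(\sigma,\sigma)=\cE$.
So for almost every $v$, the images of $\nu$ and $\sigma$ under
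$z\mapsto z\cdot v$ have finite logarithmic energy.
If $\rho$ is the difference of two compactly supported probability measures on
$\CC$ with finite logarithmic energy, then
$\iint\log|\zeta-\zeta'|\,d\rho(\zeta)\,d\rho(\zeta')\le0$;
see Saff and Totik~\cite[Lemma~I.1.8]{ST}.
We apply this to the two images, average over $v$, and use
Lemma~\ref{lem:potential}, to get
$$ \Phi(\nu,\nu)\le2\Phi(\nu,\sigma)-\cE
\le\cE-1+\int|z|^2\,d\nu(z)\le\cE+\frac1n. $$

The distribution of $\xi-\xi'$ is invariant under multiplication by
$e^{\ii\theta}$, and the mean of $\log|\alpha+e^{\ii\theta}\beta|$ over $\theta$
is at least $\log|\alpha|$. Hence, by the definition of $\varphi$,
$$ \EE\,\varphi(z_i-z_j+\xi-\xi')\ge\varphi(z_i-z_j),\qquad i\ne j. $$
Also $\EE\,\varphi(\xi-\xi')\ge-\log n-K$ by Lemma~\ref{lem:phi}. Thus
$$ n^2\,\Phi(\nu,\nu)\ge2\sum_{i<j}\varphi(z_i-z_j)-n(\log n+K), $$
and the two estimates of $\Phi(\nu,\nu)$ together prove the lemma.
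\end{proof}

\section{The lower bound of Theorem~\ref{thm:main}}

Only the case $d\ge4$ remains. Let $v_{ij}$, $i<j$, be independent copies of $v$,
and define
$$ \Psi(\bfz):=\prod_{i<j}\big((z_i-z_j)\cdot v_{ij}\big),
\qquad\bfz=(z_1,\ldots,z_n)\in(\CC^d)^n. $$
This is a homogeneous polynomial of degree $N$ in $M:=nd$ variables, and
Lemma~\ref{lem:test} applies to it. Since the $t_i$ are real,
\begin{equation}\label{eq:value}
\EE\log|\Psi(\bft)|^2=\log V(\bft)^2+N\gamma.
\end{equation}
Let $\Sigma$ be the sphere $|\bfz|^2=n$ in $\CC^M$, let $\tau$ be the uniform
probability measure on $\Sigma$, and let $\Lambda:=\max_\Sigma|\Psi|$.
By homogeneity, $|\Psi(\bfz)|^2\le\Lambda^2n^{-N}|\bfz|^{2N}$, and integration gives
\begin{equation}\label{eq:norm}
\|\Psi\|^2\le\frac{\Lambda^2}{n^N}\,\frac{(N+M-1)!}{(M-1)!}
\le\frac{\Lambda^2}{n^N}\,N!\,(N+1)^M.
\end{equation}

We estimate $\Lambda$ by a moment of small order.
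On each great circle of $\Sigma$, $\Psi$ is a trigonometric polynomial of degree at
most $N$. So by Bernstein's inequality, $|\Psi|\ge\Lambda/2$ within an angle
$1/(2N)$ of a point where $|\Psi|=\Lambda$. The $\tau$-measure of this cap is at least
$$ \frac1\pi\int_0^{1/(2N)}\sin^{2M-2}\theta\,d\theta\ge e^{-Kn\log n}. $$
Therefore, for $0<p\le1/8$,
$$ \Lambda^{2p}\le e^{Kn\log n}\int_\Sigma|\Psi|^{2p}\,d\tau. $$
For each fixed $\bfz\in\Sigma$, the independence of the $v_{ij}$,
(\ref{eq:moment}) and Lemma~\ref{lem:energy} give
$$ \EE|\Psi(\bfz)|^{2p}\le\exp\big(pN(\cE+\gamma)+Kpn\log n+Kp^2N\big) $$
(the left side is zero if two of the $z_i$ coincide).
Hence by Jensen's inequality,
$$ \EE\log\Lambda^2\le\frac1p\log\EE\Lambda^{2p}
\le N(\cE+\gamma)+\frac{Kn\log n}p+KpN. $$
With $p:=\frac18\sqrt{(\log n)/n}$ this becomes
\begin{equation}\label{eq:max}
\EE\log\Lambda^2\le N(\cE+\gamma)+Kn^{3/2}\sqrt{\log n}.
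\end{equation}

We now take expected logarithms in Lemma~\ref{lem:test} and insert
(\ref{eq:value}), (\ref{eq:norm}) and (\ref{eq:max}). The terms in $\gamma$ cancel,
leaving
$$ \log\frac{\det(A)}{V(\bft)^2}\ge N\log n-N\cE-\log N!-Kn^{3/2}\sqrt{\log n}. $$
Since $\log N!=N\log(n^2/2)-N+O(n)$, adding (\ref{eq:stirling}) gives
$$ \log\frac{c_{n-1}\det(A)}{V(\bft)^2}\ge
N\big(\log2-\cE-\tfrac12\big)-Kn^{3/2}\sqrt{\log n}. $$
By (\ref{eq:kappa}) with $m=1$, the coefficient of $N$ is $\log\kappa_d$.
In view of (\ref{eq:CA}), Theorem~\ref{thm:main} is proved.

\section{The shape parameter}\label{sec:shape}

The constant $C_{n,d}$ does not involve $\lambda$, so the right side of
(\ref{eq:C}) is largest at $\lambda_*=N/S$ in every dimension.
Its value there is also a lower bound for all larger $\lambda$. In that range it
is, up to a factor $e^{o(n^2)}$ for fixed $d\ge2$, the best bound that is the
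product of $V(\bft)^2$ and a function of $n$, $\lambda$ and~$S$.

\begin{corollary}\label{cor:shape}
Let $d\ge2$ and $n\ge2$. If $\lambda\ge\lambda_*$, then
$$ \det(B)\ge\frac{V(\bft)^2}{c_{n-1}}\Big(\frac{\kappa_dN}{eS}\Big)^N
e^{-Kn^{3/2}\sqrt{\log n}}. $$
Conversely, suppose that $\lambda,S>0$ and that $\det(B)\ge g\,V(\bft)^2$ for all
sets of $n$ points in $\RR^d$ with this value of $S$. Then
$$ g\le\frac1{c_{n-1}}\Big(\frac{\kappa_dN}{eS}\Big)^Ne^{Kn\log n}. $$
\end{corollary}

\begin{proof}
The matrix $B$ for the parameter $\lambda+\lambda'$ is the Hadamard product of
those for $\lambda$ and $\lambda'$. So $\det(B)$ is non-decreasing in $\lambda$
by Oppenheim's inequality, which follows from (\ref{eq:pivot}) with $q=2$ and
$J_2=\emptyset$. The first claim is now Theorem~\ref{thm:main} applied at
$\lambda_*$, because $F(\lambda_*)=(N/(eS))^N$.

The quantity $V(\bft)^2F(\lambda_*)$ is unchanged when the points are dilated.
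So the points of Lemma~\ref{lem:example} can be chosen with the given value of $S$,
and for them $g\le V(\bft)^{-2}$ by (\ref{eq:had}).
\end{proof}

We end with the question left open by Theorem~\ref{thm:low}: is $C_{n,2}=1$ for
all~$n$? It is for $n\le3$. Indeed, if the $t_i$ are regarded as complex numbers
$\zeta_i$, then $A$ is the entrywise modulus of
$H=[\exp(\zeta_i\overline{\zeta_j})]$. For $n\le3$, passing to moduli can only
increase the determinant of a positive definite matrix, and (\ref{eq:trunc}) gives
$\det(H)\ge V(\bft)^2/c_{n-1}$.

\end{document}
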